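# Neuromorphic Amplitude Control of a Nonlinear Pendulum

Claude

*Autonomous unpublished manuscript*

## Sharp Error Bounds for the Full Closed Loop at Small Adaptation Gain

**Abstract.** A neuromorphic controller can regulate the amplitude of a pendulum by firing a burst at each zero crossing and adapting the burst width from one bit per peak. The available error bounds for this loop concern a reduced model, obtained by harmonic balance and an assumed separation of timescales. We prove bounds for the full nonlinear closed loop. We assume an underdamped pendulum, a small adaptation gain, a leak rate at most proportional to that gain, and a target oscillation whose bursts end during the ascent and below the horizontal. From every nonequilibrium state with less energy than the upright position, with the adaptive unit at rest, the motion either converges to a cycle or has its amplitude ultimately confined to an explicit interval, up to second-order terms in the gain. One end of the interval is asymptotically attained near the bifurcation separating the two behaviors. There the error is twice the value previously stated. For slow adaptation and a range of targets, the robustly optimal gain does not lie at the bifurcation.

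## 1 INTRODUCTION

Neuromorphic engineering builds circuits that sense and act through sparse events [2]. In a feedback loop, such circuits interleave continuous physical dynamics with decisions that carry very few bits [3]. The pendulum controller of [4] has become a benchmark for the question of what can be guaranteed about these loops.

Medvedeva, Franci, and Castaños [1] formalized a version of the benchmark in which the burst width is adapted by one-bit events. They approximated the oscillation by harmonic balance and supposed that its amplitude follows the width instantly. For the resulting scalar model they stated ultimate bounds and solved a robust tuning problem, leaving a rigorous separation principle open. Subsequent and parallel stability results do not include the adaptation loop. Petri, Postoyan, and Heemels [5] prove exponential stability for a linearized pendulum under fixed impulses and defer the analysis of adaptation. Poincaré-map conditions for pendulum cycles are given in [6], as reported in [7]. Wu and Cecconi [7] characterize local stability of an entrained rotation with fixed pulse duration, and [8] gives a small-gain theorem for periodic event timing.

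However, slowing down the adaptation does not justify the scalar model. The sensor reports only the sign of the error, so a smaller gain shrinks the oscillations of the adaptation loop without making them slower. The lag of the amplitude therefore survives at leading order.

We retain this lag and show that the exact return map is a second-order relay recursion, of the heavy-ball form [9]. Our main result (Proposition 4, and Corollary 1 for the pendulum) is that, at small gain, the amplitude nevertheless obeys the trapping interval of the scalar model. This interval is larger than the one stated in [1, Prop. 6], to which we give a counterexample. We show in which senses it is sharp. We also show that the burst width obeys no such bound uniformly in the damping, and we revisit the tuning problem. The scalar model is a contracted rotation, familiar from leaky modulators [10], [11]. Trapping regions for second-order modulators are constructed in [12], and periodic solutions of discrete-time relay loops are bounded in [13], [14]. The relay estimate needed here (Proposition 3) concerns all solutions of a biased, perturbed loop, and its leading term is independent of the lag.

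## 2 CONTROL ARCHITECTURE

### 2.1 Sensing, actuation, and adaptation

We use the controller of [1] on a second-order oscillator that is symmetric under $(y,u)\mapsto(-y,-u)$. At the $k$th zero crossing $t_k$ of $y$, the input is set to $\operatorname{sgn}\dot y(t_k)$ for $\beta_k=\beta(t_k)$ units of time. It is zero otherwise, and no burst is fired if $\beta_k\le0$.

Let $A_k$ be the value of $|y|$ at the following peak and let $A^\star$ be the desired amplitude. At that peak the sensor emits $\sigma_k\in\{-1,1\}$ with $\sigma_k(A^\star-A_k)\ge0$, ties being resolved arbitrarily. The adaptive unit is $H(s)=\gamma/(s+c)$. Thus $\beta$ jumps by $\gamma\sigma_k$ at each peak and obeys $\dot\beta=-c\beta$ in between.

Starting from a peak $A$, let $S(A)$ be the time needed to reach zero. If a burst of width $\beta$ is then fired, let $F(A,\beta)$ be the next peak and $U(A,\beta)$ the duration of the ascent. As long as bursts end before the peaks, the closed loop is exactly

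$$
A_k=F(A_{k-1},\beta_k),\qquad
\beta_{k+1}=e^{-c[U(A_{k-1},\beta_k)+S(A_k)]}\beta_k+\gamma\sigma_ke^{-cS(A_k)}. \tag{1}
$$

### 2.2 The control problem and its reduced model

The problem posed in [1] is to make both the amplitude error and $|y(t+2\pi/\omega)-y(t)|$ ultimately smaller than a given tolerance, for some $\omega>0$. Let $\beta^\star$ be the width that sustains $A^\star$. The reduced model for $\tilde\beta_k=\beta_k-\beta^\star$ is

$$
\tilde\beta_{k+1}\in-g_0+g_1\tilde\beta_k-g_2\operatorname{Sgn}(\tilde\beta_k),\qquad g_0,g_2>0,\quad 0<g_1<1 .
$$

For $g_2>g_0$, the ultimate bound stated in [1, Prop. 6] is $(g_0+g_2)/(1+g_1)$. This cannot hold in general. For $(g_0,g_1,g_2)=(10,2/3,19)$ it equals $17.4$, while $-27,-9,3$ is a periodic solution. The set outside which the Lyapunov function of [1] decreases is not invariant. Direct inspection shows that $[-(g_0+g_2),\,g_2-g_0]$ is invariant and is reached in finite time. We will recover this interval for (1).

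## 3 RHYTHMIC CONTROL WITH A LAGGING AMPLITUDE

In this section we work with any plant whose return map has the following properties. They are verified for the pendulum in Section 4.

**Assumption 1.** There is a continuous function $\hat A$ on $(-\infty,\beta_{\max})$, with $\beta_{\max}>0$, which vanishes for $\beta\le0$ and is smooth with $\hat A'>0$ for $\beta>0$. In a neighborhood of the curve $A=\hat A(\beta)$, relative to $\{A\ge0\}$:

1. $F$ is continuous and is positive for $A>0$, the times $U,S$ are locally bounded, and $|F(A,\beta)-\hat A(\beta)|<|A-\hat A(\beta)|$ unless $A=\hat A(\beta)$.
2. $F,U,S$ are smooth for $A,\beta>0$, and $a(\beta):=\partial_AF(\hat A(\beta),\beta)\in(0,1)$.
3. With $\hat S(\beta)=S(\hat A(\beta))$ and $\hat T(\beta)=U(\hat A(\beta),\beta)+\hat S(\beta)$, we have $(\beta\hat T(\beta))'>0$ for $\beta>0$.

Thus $\hat A$, $\hat T$, and $a$ are the amplitude, half-period, and multiplier of the cycle of width $\beta$.

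Fix $I=[\underline\beta,\overline\beta]\subset(0,\beta_{\max})$ and $\ell>0$. **Throughout, $A^\star=\hat A(\beta^\star)$ with $\beta^\star\in I$, the leak satisfies $0\le c\le\ell\gamma$, and $\gamma>0$ is sufficiently small.** Unless stated otherwise, the smallness threshold, the constants $C$, and the $O(\cdot)$ terms depend only on the plant, $I$, and $\ell$. Define

$$
g_0=\beta^\star\big(1-e^{-c\hat T(\beta^\star)}\big),\qquad g_2=\gamma e^{-c\hat S(\beta^\star)},\qquad
\gamma^\star(x)=x\big(1-e^{-c\hat T(x)}\big)e^{c\hat S(x)} .
$$

The first two are the coefficients of [1], with the exact times in place of the approximate ones. Writing $\gamma^\star=\gamma^\star(\beta^\star)$, we have $g_0/g_2=\gamma^\star/\gamma$.

### 3.1 Fast dynamics

We measure amplitude by the width that would sustain it. Let

$$
x_k=\hat A^{-1}(A_k),\qquad \Delta_k=x_k-x_{k-1},\qquad
G_{\pm}(x)=\pm\gamma e^{-c\hat S(x)}-x\big(1-e^{-c\hat T(x)}\big).
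$$

The reduced model identifies $x_k$ with $\beta_k$. Fix $\beta_{\rm hi}\in(\overline\beta,\beta_{\max})$ and consider the tube

$$
\mathcal T=\{(A,\beta): A>0,\ -1\le\beta\le\beta_{\rm hi},\ |A-\hat A(\beta)|\le r\}.
$$

**Proposition 1.** *There are $r,\vartheta>0$ and a compact interval $K\subset(0,\beta_{\max})$, independent of $\gamma,c,\beta^\star$, such that $\mathcal T$ is forward invariant for the pairs $(A_{k-1},\beta_k)$. Along every solution in $\mathcal T$ and for all large $k$, we have $x_k\in K$ and*

$$
\Delta_{k+1}=a_k\Delta_k+b_kG_{\sigma_k}(x_k),\qquad \beta_k-x_{k-1}=\Delta_k/b_{k-1}, \tag{2}
$$

*where $a_k,b_k\in[\vartheta,1-\vartheta]$, and both $a_k$ and $1-b_k$ equal $a(x_k)+O(|\Delta_k|+\gamma)$.*

*Proof.* Let $T_{\max}$ bound the swing durations on an initial small tube. Choose $\beta_{\rm lo}>0$ with $2\beta_{\rm lo}<\underline\beta$ and $8\beta_{\rm lo}\ell T_{\max}\le1$. We decrease $r$ first and $\gamma$ afterwards.

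By compactness of the closure of $\mathcal T$, the supremum of $|F-\hat A|$ on $\mathcal T$ is less than $r$. Since $\beta_{k+1}-\beta_k=O(\gamma)$, the inequality $|A-\hat A(\beta)|\le r$ is preserved. If $\beta_k\ge(\overline\beta+\beta_{\rm hi})/2$, then $A_k>A^\star$ and $\beta$ decreases. If $\beta_k\le2\beta_{\rm lo}$, then $A_k<A^\star$ and

$$
\beta_{k+1}-\beta_k\ge\gamma/2-2\beta_{\rm lo}cT_{\max}\ge\gamma/4 .
$$

Hence $\mathcal T$ is invariant, and eventually $\beta_k\ge\beta_{\rm lo}$. From then on $x_{k-1}-\beta_k=O(r)$, and $x_k$ stays in a fixed interval $K\supset[\beta_{\rm lo},\beta_{\rm hi}]$.

The map $x\mapsto\hat A^{-1}(F(\hat A(x),\beta))$ fixes $\beta$ and has derivative $a(\beta)$ there. Therefore

$$
x_k-\beta_k=\theta_k(x_{k-1}-\beta_k),\qquad \theta_k=a(x_k)+O(|x_{k-1}-\beta_k|).
$$

It follows that $\Delta_k=(1-\theta_k)(\beta_k-x_{k-1})$ and $\beta_k-x_k=\theta_k\Delta_k/(1-\theta_k)$. By (1), $\beta_{k+1}-\beta_k=G_{\sigma_k}(x_k)+O(c|\Delta_k|)$. Substitution in $\Delta_{k+1}=(1-\theta_{k+1})(\beta_{k+1}-x_k)$ gives (2) with

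$$
b_k=1-\theta_{k+1},\qquad a_k=b_k\Big(\frac{\theta_k}{1-\theta_k}+O(c)\Big).
$$

Both $\theta_k$ and $\theta_{k+1}$ equal $a(x_k)+O(|\Delta_k|+\gamma)$, and $\Delta_k=O(r)$. The remaining claims follow. ∎

### 3.2 Slow dynamics

Differentiation gives $G_+'=-c\,(x\hat T)'+O(c\gamma)$. Hence, on $K$,

$$
c/C\le-G_+'\le Cc,\qquad G_-\le-\gamma/2,\qquad G_+(\beta_{\rm lo})>0 . \tag{3}
$$

Similarly, $\gamma^\star(\cdot)$ is increasing when $c>0$.

We will use the following observation twice. Suppose that $G_{\sigma_k}(x_k)$ is eventually of one weak sign. Once $\Delta_k$ has that sign it keeps it, by (2). So $x_k$ is eventually monotone, $\Delta_k\to0$, and $G_{\sigma_k}(x_k)\to0$.

**Proposition 2.** *Let $\gamma\le\gamma^\star$, and let $\beta_\infty\le\beta^\star$ be the unique solution in $K$ of $\gamma^\star(\beta_\infty)=\gamma$. Along every solution in $\mathcal T$, both $x_k$ and $\beta_k$ converge geometrically to $\beta_\infty$.*

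*Proof.* Here $c>0$, and $\beta_\infty$ is the zero of $G_+$ provided by (3). Put $e_k=x_k-\beta_\infty$ and $\mu=\vartheta/2$. If $e_k<0$ and $\Delta_k\le\mu|e_k|$, then $\sigma_k=1$ and

$$
\Delta_{k+1}\le\big((1-2\mu)\mu+Cc\big)|e_k|\le\mu(1-\mu)|e_k| .
$$

Thus $e_{k+1}\le-(1-\mu)|e_k|$ and $\Delta_{k+1}\le\mu|e_{k+1}|$, so these two conditions persist. They hold whenever $e_{k-1}\ge0>e_k$. Consequently $e_k$ is eventually negative or eventually nonnegative. In either case $G_{\sigma_k}(x_k)$ is eventually of one sign.

By the observation and (3), eventually $\sigma_k=1$, and $e_k\to0$ monotonically. Both terms on the right of the first equation in (2) then point toward $\beta_\infty$. This gives $|e_{k+1}|\le(1-c/C)|e_k|$. The claim for $\beta_k$ follows from (2). ∎

For $\gamma>\gamma^\star$ the sensor keeps switching. The next estimate is the core of the analysis.

**Proposition 3.** *Let $a$ belong to a compact subset of $(0,1)$, and let $p,q>0$ with $p+q=1$. Suppose that $\sigma_k\in\{-1,1\}$ changes sign infinitely often, that $\sigma_ke_k\le0$, and that $v_k=e_k-e_{k-1}$ satisfies*

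$$
v_{k+1}=av_k+(1-a)w_k. \tag{4}
$$

*Suppose also that $|w_k-p|\le\eta$ when $\sigma_k=1$, that $|w_k+q|\le\eta$ when $\sigma_k=-1$, and that $\sigma_kw_k\ge-\eta|v_k|$. Then, for small $\eta\ge0$,*

$$
-q-O(\eta)\le\liminf e_k\le\limsup e_k\le p+O(\eta).
$$

*The threshold on $\eta$ and the constants depend only on the compact set.*

*Proof.* By symmetry it suffices to prove the upper bound. Write

$$
p_\pm=p\pm\eta,\qquad q_\pm=q\pm\eta,\qquad a=e^{-2h},\qquad \tau=\tanh h=\frac{1-a}{1+a}.
$$

For real $n$ put $\langle n\rangle=(1-a^n)/(1-a)$ and, for $n\ge1$,

$$
Q(n)=\frac n{\langle n\rangle}-1,\qquad R(n)=1-\frac{na^n}{\langle n\rangle}.
$$

Both functions are increasing. Moreover $Q(2)=\tau$, $R(1)=1-a$, $R<1$, and $Q(n)+R(n)=(1-a)n$.

*Step 1: runs.* Call a maximal block of indices with $\sigma=-1$ an upper run, and one with $\sigma=1$ a lower run. Consider an upper run $k,\dots,k+n-1$. Its entry speed is $v_k\ge0$ and its exit speed is $-v_{k+n}\ge0$. Since $w\le-q_-$ along the run and $e_{k-1}\le0$,

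$$
e_{k+m-1}\le(v_k+q_-)\langle m\rangle-q_-m,\qquad 1\le m\le n. \tag{5}
$$

Since $w\ge-q_+$, we also have $v_{k+j}+q_+\le a^{j-n}(v_{k+n}+q_+)$. Sum this over $0\le j<n$ and use $\sum_{j<n}v_{k+j}\ge0$. Together with (5) at $m=n$, this yields

$$
\text{entry speed}\ge q_-Q(n),\qquad \text{exit speed}\le q_+R(n). \tag{6}
$$

The same inequalities hold for lower runs, with $p$ in place of $q$. The exit speed of a run is the entry speed of the next. In particular, late upper runs are entered at speed at most $p_+$.

*Step 2: runs of length one.* If all late upper runs have length one, then $e_k\le v_k\le p_+$ on them. If all late lower runs have length one, late upper runs are entered at speed at most $(1-a)p_+$. Along an upper run $v_{k+1}\le(a+\eta)\max\{v_k,0\}$. Hence

$$
\limsup e_k\le\frac{(1-a)p_+}{1-a-\eta}=p+O(\eta).
$$

We may therefore assume that runs of both kinds have length at least two infinitely often. Then (6) gives $\tau q_-\le p_+$ and $\tau p_-\le q_+$. So $p$ and $q$ are bounded away from zero.

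*Step 3: a bound on the product of the lengths.* Let $V\le p_+$ be the upper limit of the entry speeds of upper runs. Define real numbers $\nu,\nu'$ by

$$
q_-Q(\nu)=V,\qquad p_-Q(\nu')=q_+R(\nu).
$$

By (6), late upper runs have length at most $\nu$, and hence late lower runs have length at most $\nu'$. Thus $\nu,\nu'\ge2$, both are uniformly bounded, and $q_-Q(\nu)\le p_+R(\nu')$. Adding, and then multiplying, this inequality and the equation defining $\nu'$ gives

$$
q\nu\le p\nu'+O(\eta),\qquad Q(\nu)Q(\nu')\le R(\nu)R(\nu')+O(\eta). \tag{7}
$$

Set $D=2(Q-R)/(Q+R)$. The second inequality says that $D(\nu)+D(\nu')\le O(\eta)$. With $s=\tau n/2$,

$$
D(n)=\tanh\frac{nh}2+\coth\frac{nh}2-\frac{1+\tau}s .
$$

For $n\ge2$, concavity gives $\tanh(nh/2)\le\min\{s,1\}$. Since $z+1/z$ decreases on $(0,1]$, we get $D(n)\ge\varphi(s)$, where

$$
\varphi(s)=s-\frac\tau s\quad(s\le1),\qquad \varphi(s)=2-\frac{1+\tau}s\quad(s\ge1).
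$$

The function $\varphi$ is $C^1$ with positive derivative. It satisfies $\varphi(1)>0$, and $\varphi(\tau/s)=-\varphi(s)$ for $\tau\le s\le1$.

Let $s_1\le s_2$ be the numbers $\tau\nu/2$ and $\tau\nu'/2$. From $\varphi(s_1)+\varphi(s_2)\le O(\eta)$ we obtain $s_1\in[\tau,1]$, and then $\varphi(s_2)\le\varphi(\tau/s_1)+O(\eta)$. Hence $s_1s_2\le\tau+O(\eta)$, that is,

$$
\tau\nu\nu'\le4+O(\eta). \tag{8}
$$

*Step 4: the overshoot.* By (5),

$$
\limsup e_k\le q_-\nu\max_m Y(m),\qquad Y(m)=\frac{\langle m\rangle}{\langle\nu\rangle}-\frac m\nu ,
$$

where $m$ runs over the integers in $[1,\nu]$. For $m=1$ the right side is $V\le p_+$. In view of (7) and (8), it remains to show $Y(m)\le\tau\nu/4$ when the maximum occurs at $m\ge2$.

The function $Y$ is concave. Its real maximizer $m_0$ satisfies $a^{m_0}=\nu^{-1}\int_0^\nu a^s\,ds\ge a^{\nu/2}$, so $m_0\le\nu/2$.

Suppose $\nu\ge4$, and put $P=\langle m_0\rangle/\langle\nu\rangle$. Since $\sinh z/z$ increases,

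$$
\frac P{1-P}=e^{h\nu}\frac{\sinh(hm_0)}{\sinh(h(\nu-m_0))}\le e^{h\nu}\frac{m_0}{\nu-m_0}.
$$

Two numbers in $(0,1)$ whose log-odds differ by $L$ differ by at most $\tanh(L/4)$. Hence $Y(m_0)\le\tanh(h\nu/4)\le\tau\nu/4$.

If $\nu<4$, only $m=2$ is left. The function $\nu\mapsto\nu Y(2)/2=\nu\langle2\rangle/(2\langle\nu\rangle)-1$ is convex. It vanishes at $\nu=2$ and equals $\tanh2h\le2\tau$ at $\nu=4$. Therefore $Y(2)\le2\tau(\nu-2)/\nu\le\tau\nu/4$. ∎

We can now state the main result.

**Proposition 4.** *Let $\gamma>\gamma^\star$ and $a=a(\beta^\star)$. Along every solution in $\mathcal T$, the sequence $x_k$ does not converge, and*

$$
-(g_0+g_2)-C\gamma^2\le\liminf(x_k-\beta^\star)\le\limsup(x_k-\beta^\star)\le g_2-g_0+C\gamma^2, \tag{9}
$$

$$
\limsup|\beta_k-\beta^\star|\le\frac{5\gamma}{\sqrt{1-a}} . \tag{10}
$$

*Proof.* By (3), $G_+\ge g_2-g_0>0$ to the left of $\beta^\star$, and $G_-\le-\gamma/2$. So $\sigma_kG_{\sigma_k}(x_k)$ is positive and bounded away from zero. By (2), $x_k$ cannot converge. By the observation following (3), $\sigma_k$ changes sign infinitely often.

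Equation (2) gives $\Delta_k=O(\gamma)$ for large $k$. Along an upper run, $\Delta_{k+1}\le(1-\vartheta)\max\{\Delta_k,0\}$, and the symmetric inequality holds along lower runs. Thus $x_k-\beta^\star=O(\gamma)$ for large $k$. It follows that

$$
a_k=a+O(\gamma),\qquad b_k=1-a+O(\gamma),\qquad G_\pm(x_k)=\pm g_2-g_0+O(\gamma^2).
$$

Now set

$$
e_k=\frac{x_k-\beta^\star}{2g_2},\qquad p=\frac{g_2-g_0}{2g_2},\qquad q=\frac{g_2+g_0}{2g_2}. \tag{11}
$$

Then (4) holds with $(1-a)w_k=(a_k-a)v_k+b_kG_{\sigma_k}(x_k)/(2g_2)$. All hypotheses of Proposition 3 are met with $\eta=O(\gamma)$, which proves (9).

For large $k$, each of $e_k$, $v_k$, and $w_k$ lies within $O(\gamma)$ of $[-q,p]$. So $|v_{k+1}-v_k|\le1-a+O(\gamma)$. Summing $N$ consecutive increments gives

$$
N|v_k|\le(1+O(\gamma))\big(1+(1-a)N(N-1)/2\big).
$$

The choice $N=\lceil\sqrt{2/(1-a)}\,\rceil$ yields $|v_k|\le\sqrt{2(1-a)}+O(\gamma)$. By (2),

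$$
|\beta_k-\beta^\star|\le2\gamma\big(1+\sqrt{2/(1-a)}\big)+O(\gamma^2).
$$

Since $2+2\sqrt2<5$, (10) follows. ∎

### 3.3 Sharpness of the bounds

**Proposition 5.** *With the notation (11), the following hold.*

1. *For every plant satisfying Assumption 1, $\liminf_k e_k\to-1$ as $\gamma\to0$ and $\gamma/\gamma^\star\downarrow1$, uniformly over targets and solutions in $\mathcal T$.*
2. *Fix an irrational value of $\gamma^\star/\gamma\in(0,1)$ and $\varepsilon>0$. If $a(\beta^\star)$ is small enough, and then $\gamma$ is small enough, every solution in $\mathcal T$ has $\limsup e_k\ge p-\varepsilon$ and $\liminf e_k\le-q+\varepsilon$.*
3. *Let $\beta^\circ$ be interior to $I$, with $3\ell\beta^\circ\hat T(\beta^\circ)>1$. Put $a=a(\beta^\circ)$ and suppose $n=\lfloor\sqrt{3/\ln(1/a)}\rfloor\ge1$. For every small $\gamma$ there are $c\in(0,\ell\gamma]$ and $\beta^\star=\beta^\circ+O(\gamma)$ for which (1) has a periodic solution with $\max_k|\beta_k-\beta^\star|\ge\frac23n\gamma-O(\gamma^2)$.*

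*Proof.* 1. At the first index $k$ of a late upper run, $e_k\le v_k\le p_+$ and $v_{k+1}\le p_+-(1-a)$. Since $w\le p_+$ always, $v_{k+j}\le p_+-(1-a)a^{j-1}$ for $j\ge1$. Therefore

$$
e_{k+m}\le(m+1)p_+-(1-a^m).
$$

Let $p_+\to0$ and then $m\to\infty$, and combine with (9).

2. Take $\varepsilon<1$, and choose $N$ so that $p,2p,\dots,Np$ are $\varepsilon/4$-dense modulo one. We have $w_k\equiv p+O(\eta)$ modulo one, and $|v_k|\le2$ for large $k$. Hence $e_{k+j}-e_k$ is within $N(2a+\eta+a(1+\eta))$ of $jp$ modulo one, for $j\le N$. When $a$ and $\eta$ are small, $e_k$ thus comes infinitely often within $\varepsilon/3$ of $p-\varepsilon/2$ modulo one. By (9), it then does so on the real line. The other end is treated in the same way.

3. As in Tsypkin's method [15], we prescribe the bits and check consistency afterwards. Take $n$ negative bits followed by $2n$ positive ones, and put $c=\mu\gamma$. Let $(A',\beta')$ be the image of $(A,\beta^\circ)$ after these $3n$ steps.

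The equations $A'-A=0$ and $(\beta'-\beta^\circ)/\gamma=0$ extend smoothly to $\gamma=0$. There they are solved by $A=\hat A(\beta^\circ)$ and $\mu=1/(3\beta^\circ\hat T(\beta^\circ))$. The Jacobian in $(A,\mu)$ is triangular, with nonzero diagonal entries $a^{3n}-1$ and $-3n\beta^\circ\hat T(\beta^\circ)$. The implicit function theorem gives a periodic solution within $O(\gamma)$ of the cycle. Its width drops by $\frac43n\gamma+O(\gamma^2)$ during the negative bits.

The derivation of (2) does not depend on how the bits are generated. So $\Delta_k/(2\gamma)$ is within $O(\gamma)$ of the periodic solution $v_k$ of (4) with $w_k=-2/3$ for $0\le k<n$ and $w_k=1/3$ for $n\le k<3n$. This solution satisfies $v_k=a^k\langle2n\rangle/\langle3n\rangle-2/3$ for $0\le k\le n$.

Let $e_k$ be a sequence with increments $v_k$, and put $Z=\langle n\rangle\langle2n\rangle/\langle3n\rangle$. Then

$$
e_{n-1}-e_{-1}=Z-\tfrac{2n}3,\qquad e_n-e_0=aZ-\tfrac{2n}3,\qquad \frac1Z=\frac{1-a}2(\coth nh+\coth2nh).
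$$

Using $1/s<\coth s<1/s+s/3$, $n^2h\le3/2$, and $h>\tau$, we get

$$
a<\frac{1-a}{2h}<\frac{2n}{3Z}<\frac{1-a}2\Big(1+\frac1h\Big)<1 .
$$

Thus $e_{n-1}>e_{-1}$ and $e_0>e_n$. The sequence $v_k$ decreases for $0\le k\le n$ and increases for $n\le k\le3n$. It follows that $v_0>0>v_n$, and that

$$
\min_{0\le k<n}e_k=\min\{e_0,e_{n-1}\}>\max\{e_{-1},e_n\}=\max_{n\le k<3n}e_k .
$$

This strict gap persists for $x_k$ when $\gamma$ is small. Any $\beta^\star$ in the gap generates the prescribed bits. ∎

Item 1 shows that the error jumps from zero at $\gamma=\gamma^\star$ to about $2\gamma$ just above it. The bound of [1] is about $\gamma$ there. Item 2 shows that neither end of (9) can be improved independently of the lag. Item 3 shows that the order of (10) is correct as $a\to1$. The separation principle therefore holds for the amplitude bound and fails for the width.

## 4 CASE STUDY: THE NONLINEAR PENDULUM

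Consider

$$
\ddot y+2\xi\omega_{\rm n}\dot y+\omega_{\rm n}^2\sin y=\lambda u,\qquad 0<\xi<1,\quad\lambda,\omega_{\rm n}>0. \tag{12}
$$

We call a pair $(A,\beta)$ *regular* if $\dot y$ does not vanish during the burst and the pendulum then turns at an angle $F(A,\beta)<\pi$. We call $A\in(0,\pi)$ *admissible* if some regular pair has $F(A,\beta)=A$ and a burst that ends at an angle less than $\pi/2$.

### 4.1 Fast dynamics, exact cycles

**Proposition 6.** *The admissible amplitudes form an interval $(0,A_{\max})$. It contains every $A\le\pi/2$ with $A<\lambda/(\pi\xi\omega_{\rm n}^2)$, and it equals $(0,\pi)$ when $\lambda/\omega_{\rm n}^2$ is large enough. Assumption 1 holds, with $\hat A$ mapping $(0,\beta_{\max})$ onto $(0,A_{\max})$. Moreover, $a(\beta)\to e^{-\pi\xi/\sqrt{1-\xi^2}}$ as $\beta\downarrow0$.*

*Proof.* Rescale time so that $\omega_{\rm n}=1$, and put $\kappa=2\xi$. The origin is a focus of the free pendulum. So a fall from $-A$ reaches zero in finite time, with speed $V(A)>0$. Take this crossing as $t=0$. Regular pairs form an open set, and shortening a burst preserves regularity. The functions $F,U,S$ are smooth for $A,\beta>0$, because the events are transversal.

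*Step 1: variations.* Along a trajectory define

$$
L\rho=\ddot\rho+\kappa\dot\rho+\rho\cos y,\qquad W[\rho]=e^{\kappa t}(\dot y\dot\rho-\ddot y\rho).
$$

Away from switching times, $\dot W[\rho]=e^{\kappa t}\dot y\,L\rho$. Applied to the fall, this gives $e^{\kappa S}VV'=\sin A$.

Let $Lz=0$, $z(0)=0$, $\dot z(0)=1$. During the burst $W[z]=V$, so $z/\dot y$ increases and $z>0$. At $t=\beta$, the acceleration jumps by $-\lambda$, and the derivative of a variation jumps by $\lambda\,\delta\beta$. Evaluating $W$ at the peak gives

$$
e^{\kappa U}\sin F\;\delta F=\big(V+\lambda e^{\kappa\beta}z(\beta)\big)\delta V+\lambda e^{\kappa\beta}\dot y(\beta)\,\delta\beta. \tag{13}
$$

Thus $F$ increases in both arguments. The admissible set is open, and each admissible $A$ has a unique width $B(A)$, which is smooth in $A$. On the corresponding cycle, with half-period $T$,

$$
a=e^{-\kappa T}\big(1+\lambda e^{\kappa\beta}z(\beta)/V\big)>0. \tag{14}
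$$

*Step 2: the multiplier.* Let $\psi(y)=\sin y-y\cos y$, which is nonnegative and increasing on $[0,\pi]$. Then $Ly=\lambda u-\psi(y)$. Integrate $\dot W[y]$ over $[0,T]$, include the jump at $\beta$, and integrate the term in $\psi$ by parts. We obtain

$$
V^2(e^{\kappa T}-1)=\lambda e^{\kappa\beta}\chi(\beta)+\Lambda,
$$

where

$$
\chi(t)=y(t)+\int_0^te^{-\kappa(t-s)}\dot y(s)\,ds,\qquad
\Lambda=\kappa\int_0^Te^{\kappa t}\int_0^{y(t)}\psi(s)\,ds\,dt>0 .
$$

The function $\zeta=\chi-Vz-t\dot y$ has $\zeta(0)=\dot\zeta(0)=0$. During the burst it satisfies $L\zeta=\chi\cos y\ge0$, since $y<\pi/2$. Hence $W[\zeta]\ge0$, so $\zeta/\dot y$ is nondecreasing and $\zeta(\beta)\ge0$. With (14) and (13), this gives

$$
V^2e^{\kappa T}(1-a)\ge\lambda e^{\kappa\beta}\beta\dot y(\beta)+\Lambda,\qquad
B'\ge\frac{V'}V\Big(\beta+\frac{\Lambda}{\lambda e^{\kappa\beta}\dot y(\beta)}\Big). \tag{15}
$$

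In particular $a<1$ and $B'>0$.

*Step 3: the period.* Put $M[\rho]=e^{\kappa t}(\dot y\rho-y\dot\rho)$, so that $\dot M[\rho]=e^{\kappa t}(\rho Ly-yL\rho)$. Then

$$
M[z](t)=\int_0^te^{\kappa s}z\,(\lambda-\psi(y))\,ds ,
$$

and $\lambda-\psi(y)$ decreases during the burst. If $M[z](\beta)>0$, then $M[z]>0$ on $(0,\beta]$. In that case $y/z$ increases from $V$, so $Vz\le y$. In all cases,

$$
VM[z](\beta)\le\lambda\beta e^{\kappa\beta}y(\beta).
$$

Let $\rho$ be the derivative of the cycle with respect to $A$. By (15),

$$
M[\rho](\beta^+)=V'M[z](\beta)-\lambda e^{\kappa\beta}y(\beta)B'\le0 .
$$

On $(\beta,T)$ we have $\dot M[\rho]=-e^{\kappa t}\rho\,\psi(y)$ and $\frac d{dt}(\rho/y)=-e^{-\kappa t}M[\rho]/y^2$. Since $\rho(\beta)>0$, the function $\rho$ stays positive and $M[\rho](T)<0$. But $\rho(T)=VT'$, so $M[\rho](T)=-e^{\kappa T}V^2T'$. Hence $T'>0$.

*Step 4: the admissible set.* Suppose that a component of this set has left endpoint $A_0>0$. As $A\downarrow A_0$, the width decreases to some $\beta_0$, and the angle $y(B(A))$ decreases as well. Consider the limiting driven arc. Any zero of $\dot y$ on it is simple, so $\dot y>0$ on $[0,\beta_0)$.

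If $\dot y(\beta_0)>0$, continuous dependence shows that $A_0$ is admissible, a contradiction. If $\dot y(\beta_0)=0$, then $\ddot y(\beta_0^-)<0$. The free fall keeps $\Lambda$ bounded away from zero, so $B'\to\infty$ by (15). Then

$$
\frac d{dA}\dot y(B(A))=\dot z(\beta)V'+\ddot y(\beta^-)B'\to-\infty .
$$

This is impossible for a positive function that tends to zero as $A\downarrow A_0$. So the admissible set, if nonempty, is an interval $(0,A_{\max})$. Also $B(0^+)=0$, since bursts of width bounded below produce amplitudes bounded below.

In the phase plane, the driven arc from $(0,V(A))$ starts below the coasting arc that ends at $(A,0)$. The amplitude $A$ is admissible if the two meet before the angle $\min\{A,\pi/2\}$.

Let $A\le\pi/2$ and $\lambda>\pi\xi A$. If the arcs do not meet, the driven arc stops at, or converges to, some $A_1\le A$ with $\sin A_1\ge\lambda$. Its energy $E=\dot y^2/2+1-\cos y$ obeys $dE/dy=\lambda-\kappa\dot y$, which is positive wherever $E=1-\cos A$. So $E\le1-\cos A$ along the whole arc. On this arc and on the preceding fall, we thus have $\dot y^2\le A^2-y^2$, and the total dissipation is at most $\pi\xi A^2$. Therefore

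$$
\cos A-\cos A_1\ge\lambda A_1-\pi\xi A^2,\qquad \cos A_1-\cos A\ge\lambda(A-A_1).
$$

The sum of these inequalities contradicts $\lambda>\pi\xi A$.

On a coasting arc, $\frac d{dy}\sqrt{2E}\ge-\kappa$, so the speed is at most $2+\pi\kappa$. For large $\lambda$, every driven arc exceeds this speed before the angle $1$. Then all $A\in(1,\pi)$ are admissible, and $A_{\max}=\pi$.

*Step 5: Assumption 1.* Let $\hat A=B^{-1}$, extended by zero. Items 2 and 3 of the assumption follow from Steps 2 and 3.

Pairs near $(0,0)$ are regular, since $\sin y<\lambda$ during their bursts. Their energies tend to zero with the pair, so $F$ is continuous there. The times $U,S$ stay bounded near such pairs by Sturm comparison, since $\sin y/y$ is close to $1>\xi^2$.

For admissible $A$ and regular pairs, $F(A,\beta)-A$ has the sign of $\beta-B(A)$. Also $F(0,\beta)>0$ for $\beta>0$, and $F$ increases in $A$. Near the curve, $F(A,\beta)$ therefore lies between $A$ and $\hat A(\beta)$, and it equals $A$ only on the curve. This proves item 1.

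Finally, let $\beta\downarrow0$. Then $z(\beta)\sim\beta$, and the burst ends at the state $(V+\lambda\beta)\big((0,1)+o(1)\big)$. The rescaled free motion tends to that of the linearized pendulum. Thus $T\to T_0=\pi/\sqrt{1-\xi^2}$ and $V/(V+\lambda\beta)\to e^{-\xi T_0}$. By (14), $a\to e^{-\xi T_0}$. ∎

For the parameters of [1], namely $\lambda=15$, $\xi=0.1$, and $\omega_{\rm n}=8$, all amplitudes below $0.74$ are admissible. This includes the target $A^\star=0.5$ used there. The limit of $a$ shows that both regimes in items 2 and 3 of Proposition 5 occur for pendulums. In particular, the width error can be of order $\gamma/\sqrt\xi$ at light damping.

### 4.2 Slow dynamics, starting from rest

**Corollary 1.** *Let $A^\star$ range over a compact subinterval of $(0,A_{\max})$, and let $\ell>0$. There are $\gamma_0,C>0$ such that the following holds for $0<\gamma\le\gamma_0$ and $0\le c\le\ell\gamma$. Start the adaptive unit at rest, and start (12) at any state with*

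$$
|y|<\pi,\qquad 0<\dot y^2/2+\omega_{\rm n}^2(1-\cos y)<2\omega_{\rm n}^2 .
$$

1. *If $\gamma\le\gamma^\star$, the motion converges to the cycle of amplitude $\hat A(\beta_\infty)$, and the peaks converge geometrically.*
2. *If $\gamma>\gamma^\star$, then (10) holds, $\limsup_t|y(t+2\hat T(\beta^\star))-y(t)|\le C\gamma$, and*

$$
-\hat A'(\beta^\star)(g_0+g_2)-C\gamma^2\le\liminf(A_k-A^\star)\le\limsup(A_k-A^\star)\le\hat A'(\beta^\star)(g_2-g_0)+C\gamma^2 .
$$

*Moreover, $A_k\to A^\star$ if and only if $\gamma=\gamma^\star$.*

*Proof.* The pendulum is free until its first peak $A_0\in(0,\pi)$. If $A_0>A^\star$, then $\beta_1<0$ and $A_1=F(A_0,0)$. By dissipation, $\sup_{A<\pi}F(A,0)<\pi$. So $A_0$ or $A_1$ lies in a fixed compact subset of $[0,\pi)$.

A fixed number of iterates of $F(\cdot,0)$ maps that subset into $[0,r/4]$. We have $|\beta_k|\le k\gamma$, and $F$ is continuous near $[0,\pi)\times\{0\}$. Hence, for small $\gamma$, the solution enters $\mathcal T$.

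Propositions 2, 4, and 6 now apply. The amplitude bounds follow by expanding $\hat A$ at $\beta^\star$. In case 2, $(A_{k-1},\beta_k)$ is eventually within $O(\gamma)$ of $(A^\star,\beta^\star)$. Each swing is then within $O(\gamma)$ of the target half-cycle in duration and shape, which gives the periodicity estimate. ∎

Choosing $\gamma$ small with $\gamma>\gamma^\star$ therefore solves the control problem of [1], for every positive tolerance and every admissible amplitude.

### 4.3 Parameter optimization

Let $\underline\beta<\overline\beta$, and put $\underline\gamma=\gamma^\star(\underline\beta)$ and $\overline\gamma=\gamma^\star(\overline\beta)$. Both gains are of order $c$, and we fix $\ell$ so that $c\le\ell\underline\gamma$ for small $c$. The closed-loop counterpart of the robust cost of [1] is

$$
J(\gamma,c)=\sup_{\beta^\star\in I}\ \sup\ \limsup_{k\to\infty}|x_k-\beta^\star| ,
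$$

where the inner supremum is over the solutions of Corollary 1.

In [1, Prop. 7] the optimal gain lies in that model's interval $[\underline\gamma,\overline\gamma]$, so it is the bifurcation value of some target. The optimal cost there is $(1+o(1))\overline\gamma$ as $c\to0$. Both conclusions change for the full loop.

**Proposition 7.** *As $c\downarrow0$,*

$$
\inf_{\gamma\in[\underline\gamma,\overline\gamma]}J(\gamma,c)=(2+o(1))\,\overline\gamma .
$$

*On the other hand, for every sufficiently small fixed $\mu>0$,*

$$
J\big((1+\mu)\overline\gamma,c\big)\le2(1-\mu)\overline\gamma+O(c^2).
$$

*Proof.* Propositions 2 and 4 give $J(\overline\gamma,c)\le2\overline\gamma+O(c^2)$. Now let $\gamma=\gamma^\star(\beta_\infty)$ with $\beta_\infty\in I$. If $\overline\beta-\beta_\infty\ge2\overline\gamma$, the target $\overline\beta$ has error at least $2\overline\gamma$, by Proposition 2. Otherwise $\beta_\infty>\underline\beta$ and $\gamma/\overline\gamma\to1$. Targets slightly below $\beta_\infty$ then have error $(2+o(1))\overline\gamma$, by item 1 of Proposition 5. This proves the first claim.

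For $\gamma=(1+\mu)\overline\gamma$, every target has $p\ge p_0:=\mu/(2+2\mu)$ in (11). We claim that

$$
\limsup|e_k|\le1-4p_0+O(\gamma).
$$

If $p\ge4p_0$, this follows from (9), since $p\le q=1-p$.

Suppose $p<4p_0$. Choose an integer $m_1$ with $m_1-\langle m_1\rangle\ge4$ for all targets. Take $\mu$ so small that $a^{m_1}\ge4p_0$ and $\tau(1-4p_0)>5p_0$ for all targets. By (6), late upper runs have length one, so late lower runs are entered at speed at most $(1-a)q_+$. The analog of (5) bounds $-e$ at the $m$th index of such a run by

$$
(1-a^m)q_+-p_-(m-\langle m\rangle).
$$

This is at most $(1-4p_0)q_+$ for $m\le m_1$, and at most $q_+-4p_-$ for $m>m_1$. The overshoot is at most $4p_0+O(\gamma)$, so the claim holds. Multiply it by $2g_2\le2(1+\mu)\overline\gamma$ and use $(1+\mu)(1-4p_0)=1-\mu$. ∎

These results suggest the following tuning procedure.

1. Check that the largest desired amplitude is admissible.
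2. Compute its width $\overline\beta$, together with $\hat S(\overline\beta)$ and $\hat T(\overline\beta)$, by intersecting a driven arc with a coasting arc.
3. Choose a small $c>0$ and set $\gamma=(1+\mu)\overline\gamma$, with a small margin $\mu>0$.
4. Read the amplitude guarantee from Corollary 1.

## 5 CONCLUSIONS AND FUTURE WORK

At small gain and for admissible targets, we obtained error bounds for the nonlinear pendulum with finite bursts and one-bit adaptation, with no harmonic-balance approximation. The amplitude obeys the corrected bound of the scalar model, whereas the excursions of the burst width can grow as the damping decreases. Exact regulation occurs only at the bifurcation gain, and a robust design should stay above that gain.

We have not computed numerical values for $\gamma_0$ and $C$, nor the exact minimizer of $J$. Other open directions are bursts that outlast the ascent and plants of higher order.

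## REFERENCES

[1] T. Medvedeva, A. Franci, and F. Castaños, "Formalizing neuromorphic control systems: A general proposal and a rhythmic case study," *IEEE Conf. Decision and Control*, 2025. Proposition numbers refer to arXiv:2506.10203.

[2] C. Mead, "Neuromorphic electronic systems," *Proc. IEEE*, vol. 78, pp. 1629–1636, 1990.

[3] R. Sepulchre, "Spiking control systems," *Proc. IEEE*, vol. 110, pp. 577–589, 2022.

[4] R. Schmetterling, F. Forni, A. Franci, and R. Sepulchre, "Neuromorphic control of a pendulum," *IEEE Control Systems Letters*, vol. 8, pp. 1235–1240, 2024.

[5] E. Petri, R. Postoyan, and W. P. M. H. Heemels, "Rhythmic neuromorphic control of a pendulum: A hybrid systems analysis," *IEEE Conf. Decision and Control*, 2025, arXiv:2504.06046.

[6] T. Medvedeva and F. Castaños, "Stability analysis of the neuromorphic pendulum: A Poincaré-map approach," *Congreso Latinoamericano de Control Automático*, 2025.

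[7] D. Wu and A. Cecconi, "On orbital stability of a neuromorphic controlled pendulum," arXiv:2612.03506, 2026.

[8] A. Cecconi, M. Bin, L. Marconi, and R. Sepulchre, "Event-based analysis of neuromorphic feedback systems," arXiv:2611.13832, 2026.

[9] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, no. 5, pp. 1–17, 1964.

[10] O. Feely and L. O. Chua, "The effect of integrator leak in Σ–Δ modulation," *IEEE Trans. Circuits and Systems*, vol. 38, pp. 1293–1305, 1991.

[11] M. Laurent and A. Nogueira, "Rotation number of contracted rotations," *J. Modern Dynamics*, vol. 12, pp. 175–191, 2018.

[12] R. Farrell and O. Feely, "Bounding the integrator outputs of second-order sigma–delta modulators," *IEEE Trans. Circuits and Systems II*, vol. 45, no. 6, 1998.

[13] K. Tong, C. Grussler, and M. S. Chong, "Self-sustained oscillations in discrete-time relay feedback systems," arXiv:2504.05941, 2025.

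[14] K. Tong, C. Grussler, and M. S. Chong, "Periodic fixed-points and their algebraic characteristics in discrete-time Lur'e feedback systems," arXiv:2609.14336, 2026.

[15] Ya. Z. Tsypkin, *Relay Control Systems*. Cambridge University Press, 1984.
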